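# Sharp limits for endogenous treatment effect estimation using rare and weak Gaussian instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear instrumental variable model with normal errors and $q$ independent Gaussian instruments, which are also independent of $p$ Gaussian controls. All coefficient vectors are $s$-sparse, with $s=\lfloor q^a\rfloor$, $a<1/2$ and $s\log(p+q)=o(n)$. If the correlation between the two errors is at least $\rho$ in absolute value, the instrument strength needed for consistency is $1-\rho^2$ times the detection boundary of the first stage. Above this boundary we find the exponent of the minimax risk. Except at one transition point, and under a growth condition stronger by a factor $\log^2q$, we also find its exact constant. Estimators that are linear in the outcome cannot gain the factor $1-\rho^2$.

**Keywords:** Endogeneity; Instrument selection; Minimax risk; Sparsity; Weak instruments

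## 1. Introduction

When many candidate instruments are available, it is common to keep those that predict the treatment. Belloni et al. (2012) did this with the LASSO, and Chernozhukov et al. (2015) added high-dimensional controls. The double selection instrumental variable (DS-IV) estimator of Zhong et al. (2021) consults both the outcome and the treatment to choose controls, but only the treatment to choose instruments. Their Theorem 3.1 asserts the oracle variance and has no explicit condition on instrument strength. Guarantees of this kind rest on a consistent estimate of the optimal instrument. With $s$ relevant instruments among $q$, they call for a concentration parameter $\mu^2$ of larger order than $s\log q$. Without sparsity, consistency is possible exactly when $\mu^2/\sqrt q\to\infty$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Mikusheva and Sun (2024, Section 2.3) suggested that sparsity replaces $\sqrt q$ by $\sqrt s$, up to logarithms. Ye et al. (2021) and Ma et al. (2023) gave sufficient conditions for estimators that screen weak instruments on the treatment. We know of no sharp boundary or minimax risk for the sparse problem.

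This paper finds both in a Gaussian model with independent instruments and $s=\lfloor q^a\rfloor$, $a<1/2$. The critical scale is $\mu^2\asymp s\log q$. On this scale no estimator attains the oracle variance uniformly. The boundary and the rate depend on $\mu^2/(1-\rho^2)$, so endogeneity helps. Yet no estimator that is linear in the outcome can exploit this, whatever method it uses to build an instrument from the treatment. Such estimators can lose a power of $q$ in risk, and they can be inconsistent where a polynomial rate is attainable. We attain the optimal exponent by selecting instruments on the outcome and the treatment jointly.

Several ingredients have close precedents. The curve $r^*$ below is the sparse detection boundary (Ingster, 1997; Donoho and Jin, 2004; Ingster et al., 2010). The three regimes of the exponent, and the idea behind our threshold rule, appear in classification (Donoho and Jin, 2009). Screening by length before extracting a principal direction is due to Johnstone and Lu (2009). The view of limited information maximum likelihood (LIML) as an angle is in Anderson (1976). Purging the first stage of the structural error underlies Moreira (2003). Scores weighted by posterior means were used by Lindsay (1985), by Bickel and Ritov (1987) and, for instruments, by Zhao et al. (2019). The new results are the matching bounds for the treatment effect, which allow $q\gg n$ and need no beta-min condition, and the separation from outcome-linear estimators.

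Section 2 gives the estimator, Section 3 the results, and Section 4 an example. Proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, $m=p+q$ and $L=\log q$. For sequences, $\sim$ means that the ratio tends to one.

## 2. Methodology

For $i=1,\dots,n$, consider
$$y_i=d_i\alpha_0+\mathbf x_i'\beta_0+\varepsilon_i,\qquad d_i=\mathbf w_i'\delta_0+\mathbf x_i'\gamma_0+\nu_i,\tag{2.1}$$
with controls $\mathbf x_i\in\mathbb R^p$ and instruments $\mathbf w_i\in\mathbb R^q$. The errors have unknown variances $\sigma_\varepsilon^2,\sigma_\nu^2$ and unknown correlation $\rho_{\varepsilon\nu}$. The concentration parameter is $\mu^2=n\|\delta_0\|^2/\sigma_\nu^2$. The joint selection (JS-IV) estimator has three steps.

**Step 1.** Set aside $n_0$ observations, where $n_0=o(n)$ and $s\log m=o(n_0)$. On them, run the LASSO of $y$ on $\mathbf x$ and of $d$ on $\mathbf x$, with penalty $C_0\sqrt{n_0\log m}$ for a large constant $C_0$. In the remaining sample, let $\mathbf Y,\mathbf D$ be the residuals from these fits and let $\mathbf W_j$ be the $j$th instrument.

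**Step 2.** Let $R_j$ be the length of the projection of $\mathbf W_j$ on the plane $\mathcal H=\operatorname{span}(\mathbf Y,\mathbf D)$. Put
$$J_t=\{j:R_j^2>2tL\},\qquad N_t=q^{1-t},\qquad G_t=\sum_{j\in J_t}R_j^2-(2tL+2)N_t .$$
Let $\hat t$ maximize $F_t=\min\{G_t,\ G_t^2/(L^5N_t)\}$ over the multiples of $1/\lceil L^{1/4}\rceil$ in $(0,1]$.

**Step 3.** Compute the LIML-type estimator
$$\hat\alpha=\arg\min_\alpha\frac{\sum_{j\in J_{\hat t}}\{\mathbf W_j'(\mathbf Y-\alpha\mathbf D)\}^2}{\|\mathbf Y-\alpha\mathbf D\|^2},\tag{2.2}$$
with $\hat\alpha=0$ if there is no unique minimizer.

**Remark.** The projected instruments form a cloud in $\mathcal H$ whose axis determines $\alpha_0$. Selection by length preserves the symmetry of the cloud about that axis. This is why Steps 2 and 3 can share one sample, even if most selected instruments are irrelevant. The powers of $L$ in Step 2 are chosen for the proof and are not tuned for small samples.

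## 3. Theoretical properties

Fix $a\in(0,1/2)$, $r>0$, $\rho\in[0,1)$ and $K>\max\{r,1/(1-\rho^2)\}$. We consider all laws satisfying the following conditions.

**(A)** The observations are i.i.d. The vectors $\mathbf w_i$, $\mathbf x_i$ and $(\varepsilon_i,\nu_i)$ are independent and centered normal, and $\operatorname{Var}(\mathbf w_i)=I_q$. The eigenvalues of $\operatorname{Var}(\mathbf x_i)$ and the numbers $\sigma_\varepsilon^2,\sigma_\nu^2,1-\rho_{\varepsilon\nu}^2$ lie in $[1/K,K]$. Also $|\alpha_0|,\|\beta_0\|,\|\gamma_0\|\le K$.

**(B)** Each of $\beta_0,\gamma_0,\delta_0$ has at most $s=\lfloor q^a\rfloor$ nonzero entries, where $q\to\infty$ and $s\log m/n\to0$.

**(C)** $r\le\mu^2/(2s\log q)\le K$ and $|\rho_{\varepsilon\nu}|\ge\rho$.

Condition (A) allows $p=0$. The growth rate in (B) is implied by Condition (C) of Zhong et al. (2021). Our lower bounds extend to every larger model, while the upper bounds use normality and independence.

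The minimax risk over this class, allowing randomized estimators, is
$$\mathcal R_n=\inf_{\hat\alpha}\ \sup\ \mathrm E\min\{1,\ \sigma_\nu^2(\hat\alpha-\alpha_0)^2/\sigma_\varepsilon^2\}.$$
On this scale the oracle variance is $1/\mu^2$. For $\tau=\sqrt{2rL}$ and a standard normal $\xi$, define
$$\pi(x)=\frac{s\,e^{-\tau^2/2}\cosh(\tau x)}{q+s\,e^{-\tau^2/2}\cosh(\tau x)},\qquad \mathcal J(r)=s\tau^2\,\mathrm E\,\pi(\tau+\xi).$$

**Lemma 3.1** (*Information exponent*). *We have $\mathcal J(r)=q^{\zeta(r)+o(1)}$, where*
$$\zeta(r)=\begin{cases}2a-1+2r,& r\le(1-a)/3,\\ a-(1-a-r)^2/(4r),&(1-a)/3\le r\le1-a,\\ a,&r\ge1-a.\end{cases}$$

The function $\zeta$ is continuous and nondecreasing. Its zero is $r^*=(1-\sqrt a)^2$ for $a\le1/4$, and $r^*=1/2-a$ for $a\ge1/4$.

**Theorem 3.1.** *Suppose Conditions (A)–(C) hold, and let $\bar r=r/(1-\rho^2)$.*

*(i) $\mathcal R_n=q^{-\zeta(\bar r)_++o(1)}$. If $\bar r<r^*$, then $\liminf\mathcal R_n>0$.*

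*(ii) If $\bar r>1-a$, then*
$$\mathcal R_n\sim\frac1{2rs\log q-2(1-\rho^2)\,s\log(q/s)}.$$

*(iii) If $r^*<\bar r<1-a$ and $s\log m\,\log^2q/n\to0$, then $\mathcal R_n\sim1/\{(1-\rho^2)\mathcal J(\bar r)\}$.*

*The JS-IV estimator attains (i) and (ii).*

Part (ii) says that not knowing the relevant instruments costs $2(1-\rho^2)\log(q/s)$ units of the concentration parameter for each of them. Part (i) shows that strength of order $\sqrt s$, up to logarithms, does not give uniform consistency. Steps 2 and 3 use none of $a,r,\rho$, whereas the refinement attaining (iii) uses all three. We do not settle consistency at $\bar r=r^*$ or the constant at $\bar r=1-a$.

Call an estimator *outcome-linear* if it equals $g_0+\sum_ig_iy_i$, where the $g_i$ are arbitrary functions of all the treatments, instruments and controls and of independent randomness. Let $\mathcal R_n^{\rm lin}$ be the minimax risk over such estimators.

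**Theorem 3.2.** *Under Conditions (A)–(C), for every $\rho$, $\mathcal R_n^{\rm lin}=q^{-\zeta(r)_++o(1)}$. If $r<r^*$, then $\liminf\mathcal R_n^{\rm lin}>0$.*

This class contains two-stage least squares, jackknife IV, and IV with any instrument learned without the outcome, with or without cross-fitting. It contains DS-IV when there are no controls, for any penalty chosen from the first stage. It does not contain LIML. Without sparsity, LIML improves on bias-corrected two-stage least squares by a constant factor (Bekker, 1994). Here the gap is a power of $q$ whenever $\rho>0$ and $(1-\rho^2)r^*<r<1-a$.

## 4. An example of the gain from joint selection

Table 1 evaluates the theorems at $a=1/4$ and $\rho^2=1/2$, so that $r^*=1/4$. At $r=0.2$ the first stage lies below its own detection boundary, yet JS-IV converges at a polynomial rate.

**Table 1.** Minimax risks up to factors $q^{o(1)}$, with rounded exponents.

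| $r$ | Outcome-linear estimators | All estimators | Limit of oracle variance divided by $\mathcal R_n$ |
|---|---|---|---|
| 0.1 | inconsistent | inconsistent | 0 |
| 0.2 | inconsistent | $q^{-0.173}$ | 0 |
| 0.3 | $q^{-0.081}$ | $q^{-0.241}$ | 0 |
| 0.5 | $q^{-0.219}$ | $q^{-0.250}$ | 1/4 |
| 1 | $q^{-0.250}$ | $q^{-0.250}$ | 5/8 |

## Appendix A. Proofs

Constants $c,C$ and $o(1)$ terms are uniform over the class. An event is *very likely* if its complement has probability at most $q^{-3+o(1)}$. Such complements can be ignored, because the loss is bounded and all the claimed risks are of larger order than $1/q$. Since $n\ge q^a$ eventually, sample second moments of normal variables with bounded variances are very likely within $O(n^{-1/4})$ of their means. We write $\varphi$ for the standard normal density.

### A.1. Proof of Lemma 3.1

At $x=\sqrt{2L}\,z$ we have $\pi(x)\varphi(x-\tau)\asymp q^{\Psi(z)}$, where
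$$\Psi(z)=-(z-\sqrt r)^2+\min\{0,\ a-1-r+2\sqrt r\,|z|\}.$$
The unique maximizer is $(1+\kappa)\sqrt r$, with $\kappa=\min\{1,(1-a-r)_+/(2r)\}$. The maximum is $\zeta(r)-a$. Laplace's method gives the lemma. It also gives, for fixed $\eta,C>0$,
$$\int_{|x/\tau-1-\kappa|>\eta}e^{C|x|/\tau}\pi(x)\varphi(x-\tau)\,dx=o\{\mathrm E\pi(\tau+\xi)\}.\qquad\square\tag{A.1}$$

For later use, let $t(r)=(1+\kappa)^2r$ if $r\le1-a$, and $t(r)=1-a$ otherwise. Put $h(r)=a-(\sqrt{t(r)}-\sqrt r)_+^2$. Substitution shows that, when $\zeta(r)>0$,
$$0<t(r)<1,\qquad\min\{h(r),\ 2h(r)-1+t(r)\}=\zeta(r).\tag{A.2}$$

### A.2. The lower bounds

Take $\beta_0=\gamma_0=0$, so the controls carry no information. Let $T$ be standard normal and jointly normal with $\mathbf w$, with $\mathrm E\,\mathbf wT=b$ and $\|b\|<1$. Let $S$ be an independent standard normal. Set
$$d=T\cos\theta+S\sin\theta,\qquad y=-T\sin\theta+S\cos\theta .$$
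This is model (2.1) with
$$\alpha_0=-\tan\theta,\quad\varepsilon=S/\cos\theta,\quad\delta_0=b\cos\theta,\quad\sigma_\nu^2=1-\|\delta_0\|^2,\quad\rho_{\varepsilon\nu}=\sin\theta/\sigma_\nu .$$
Write $\mathbf T,\mathbf S$ for the sample vectors and $\mathbf W$ for the instrument matrix.

**Lemma A.1.** *Let $b$ have a finitely supported prior, not depending on $\theta$, with $\|b\|\le\bar b\to0$. The Fisher information for $\theta$ in the resulting mixture satisfies*
$$I\le(1+o(1))\,n\sum_j\mathrm E\big[\{\mathrm E(|b_j|\mid\mathbf W,\mathbf T,b_{-j})\}^2\big].$$

*Proof.* Let $\ell_b(w,t)$ be the density of $(\mathbf w,T)$ relative to the standard normal law. Let $\mathrm E_0$ and $\|\cdot\|_k$ denote expectation and $L^k$ norms under that law. The sample has relative density $f(\mathbf W,\mathbf D\cos\theta-\mathbf Y\sin\theta)$, where $f=\mathrm E_b\prod_i\ell_b(\mathbf w_i,T_i)$. The score is $-\mathbf S'\nabla_{\mathbf T}\log f$, and $\mathbf S$ is independent of $(\mathbf W,\mathbf T)$. Hence $I=n\mathrm E(\partial_{T_n}\log f)^2$.

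Condition on the first $n-1$ pairs $(\mathbf w_i,T_i)$. Let $\Pi$ be the posterior of $b$, and put $g=\int\ell_b\,d\Pi$ and $M^2=\sum_j(\int|b_j|\,d\Pi)^2$. The conditional mean of $(\partial_{T_n}\log f)^2$ is $\mathrm E_0\{(\partial_tg)^2/g\}$.

With orthonormal Hermite polynomials $P_l$, Mehler's formula is
$$\ell_b(w,t)=\sum_{l\ge0}\|b\|^lP_l(w'b/\|b\|)P_l(t).$$
The terms of the resulting series for $\partial_tg$ are orthogonal. The $l$th has degree $2l-1$ and squared $L^2$ norm
$$l\iint(b'\tilde b)^l\,d\Pi(b)\,d\Pi(\tilde b)\le l\,\bar b^{\,2l-2}M^2 .$$
Thus $\|\partial_tg\|_2^2\le(1+o(1))M^2$. By Gaussian hypercontractivity, the $L^4$ norm of a polynomial of degree $k$ is at most $3^{k/2}$ times its $L^2$ norm. Thus $\|\partial_tg\|_4\le CM$.

Jensen's inequality gives $1/g\le\int\ell_b^{-1}d\Pi$. The norm $\|\ell_b^{-1}-1\|_2$ depends only on $\|b\|$ and tends to zero with it. Therefore
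$$\mathrm E_0\{(\partial_tg)^2/g\}\le\|\partial_tg\|_2^2+o(1)\|\partial_tg\|_4^2\le(1+o(1))M^2 .$$
Conditioning also on the last pair and on $b_{-j}$ can only increase the mean square of the posterior mean of $|b_j|$. $\square$

**The prior.** Let $0<r_1\le r_2$. Fix $b_1$ by $nb_1^2=2(r_2-r_1)sL$. Make each other coordinate nonzero independently with probability $(s-s^{3/4})/q$, and condition on at most $s-1$ of them being nonzero. The nonzero values are $\pm b_*$ with independent fair signs, where $nb_*^2=2r_1L$. Then $\|b\|^2\le2r_2sL/n\to0$, and very likely $n\|b\|^2=2r_2sL\{1-O(s^{-1/4})\}$.

For $j\ge2$ let $\pi_j=\mathrm P(b_j\ne0\mid\mathbf W,\mathbf T,b_{-j})$, so that $\mathrm E\pi_j^2=\mathrm E[\pi_j1\{b_j\ne0\}]$. Given $b_{-j}$, the prior odds of $b_j\ne0$ are at most $(1+o(1))s/q$. Put $\mathbf U=\mathbf T-\sum_{l\ne j}\mathbf W_lb_l$, $\sigma_0^2=1-\|b_{-j}\|^2$ and $\sigma_1^2=\sigma_0^2-b_*^2$. The log likelihood ratio of $b_j=\pm b_*$ against $b_j=0$ is
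$$\pm\frac{b_*\mathbf W_j'\mathbf U}{\sigma_1^2}-\frac{b_*^2\|\mathbf W_j\|^2}{2\sigma_1^2}+\Big[\frac n2\log\frac{\sigma_0^2}{\sigma_1^2}-\frac{b_*^2\|\mathbf U\|^2}{2\sigma_0^2\sigma_1^2}\Big].$$
The entries of $\mathbf U$ have variance $\sigma_0^2$, so the bracket is very likely $O(Ln^{-1/4})$.

Suppose $b_j=b_*$; the other sign is symmetric. The first two terms then equal $\pm\tilde\tau(\tilde\tau+\xi)-\tilde\tau^2/2$, where $\xi$ is standard normal and $\tilde\tau=b_*\|\mathbf W_j\|/\sigma_1$. Very likely $|\xi|\le3\sqrt L$ and
$$\tilde\tau^2=2r_1L\{1+O(n^{-1/4}+sL/n)\}.\tag{A.3}$$
So $\pi_j\le q^{o(1)}\pi(\tau+\xi)$, with $\pi$ and $\tau$ evaluated at $r_1$. Lemma A.1 gives
$$I\le(1+o(1))\,2(r_2-r_1)sL+q^{\zeta(r_1)+o(1)}.\tag{A.4}$$

**Lower bounds in Theorem 3.1.** Take $r_2$ slightly above $\bar r$. Let $\Theta$ be a short interval with left endpoint $\arcsin\rho$. For $\theta\in\Theta$, Conditions (A)–(C) very likely hold under the prior.

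Give $\theta$ a smooth density on $\Theta$ that vanishes at the endpoints and has Fisher information $I_0=O(|\Theta|^{-2})$. Projecting $\hat\alpha$ on $-\tan\Theta$ does not increase the loss and makes the truncation inactive. The van Trees inequality (Gill and Levit, 1995) gives $\mathrm E(\hat\alpha+\tan\theta)^2\ge(\mathrm E\sec^2\theta)^2/(I+I_0)$. Since $\sigma_\nu^2/\sigma_\varepsilon^2\sim\cos^2\theta$,
$$\mathcal R_n\ge\frac{1-O(|\Theta|)-o(1)}{(1-\rho^2)(I+I_0)} .$$

For (i), take $r_1=r_2$, and let $r_2\downarrow\bar r$ after $n\to\infty$. If $\bar r<r^*$, a fixed $r_2<r^*$ gives $I\to0$, so the risk is bounded away from zero.

For (ii), take $r_1<1-a$, so that the last term of (A.4) is $o(s)$. After $n\to\infty$, let $|\Theta|\to0$, $r_1\uparrow1-a$ and $r_2\downarrow\bar r$.

For (iii), take $r_1=r_2=\bar r(1+L^{-2})$ and $|\Theta|=L^{-3}$. Condition (C) still very likely holds. Under the stronger growth condition, (A.3) becomes $\tilde\tau^2=2\bar rL+o(1)$. Hence $\pi_j\le(1+o(1))\pi(\tau+\xi)$, with $\pi,\tau$ evaluated at $\bar r$. It follows that $I+I_0\le(1+o(1))\mathcal J(\bar r)$. $\square$

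**Lower bound in Theorem 3.2.** Use the prior for (i) with $\rho$ replaced by zero. The covariance matrix of $(\varepsilon,\nu)$ is then arbitrarily close to the identity.

Choose $0<c_1<c_2$ with $1/(1-\rho^2)<1+c_k^2<K$, and define $y^{(k)}=y+c_k\nu$. Both modified models very likely satisfy (A)–(C) for the given $\rho$. They have the same $\alpha_0$, treatments, instruments and controls as the original model.

Now $y=(c_2y^{(1)}-c_1y^{(2)})/(c_2-c_1)$. The error of an outcome-linear estimator at $y$ is the same combination of its errors at $y^{(1)}$ and $y^{(2)}$. Its maximal risk is therefore at least a constant times the Bayes risk just bounded, in which $\bar r=r$. $\square$

### A.3. Reduction of the upper bounds to a sequence model

Each regression in Step 1 has a $2s$-sparse coefficient, a well-conditioned Gaussian design, and independent normal noise of bounded variance. The LASSO therefore has squared coefficient error $O(s\log m/n_0)$ with probability $1-O(m^{-3})$ (Bickel et al., 2009; Raskutti et al., 2010). Given these fits, the residuals follow (2.1) without controls. Their normal errors have a covariance matrix changed by $O(s\log m/n_0)$. We work in this model from now on.

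Define
$$S=\varepsilon/\sigma_\varepsilon,\qquad\omega^2=\|\delta_0\|^2+\sigma_\nu^2(1-\rho_{\varepsilon\nu}^2),\qquad T=(d-\rho_{\varepsilon\nu}\sigma_\nu S)/\omega,\qquad b=\delta_0/\omega .$$
Then $T,S$ are independent standard normals and $\mathcal H=\operatorname{span}(\mathbf T,\mathbf S)$. Given $(T,S)$, the law of $\mathbf w$ is $N(bT,I-bb')$.

Condition on $(\mathbf T,\mathbf S)$. For an orthonormal basis $f_1,f_2$ of $\mathcal H$, the vectors $\mathbf W'f_k$ are independent $N(b\,\mathbf T'f_k,I-bb')$. Their joint density is at most $(1-\|b\|^2)^{-1}=1+o(1)$ times the density with identity covariance. We may therefore use identity covariance in upper bounds.

Take the basis with $f_1=\mathbf T/\|\mathbf T\|$. The projected instruments become
$$Z_j=(v_j,0)+\xi_j,\qquad \xi_j\text{ i.i.d. }N(0,I_2),\qquad R_j=\|Z_j\|,\tag{A.5}$$
where $v=\|\mathbf T\|b$ is $s$-sparse. In terms of the original parameters, very likely
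$$\|v\|^2=\frac{\mu^2}{1-\rho_{\varepsilon\nu}^2}\Big\{1+O\Big(\frac{n_0}n+\frac{s\log m}{n_0}+n^{-1/4}\Big)\Big\}.\tag{A.6}$$

For an instrument $f=f_1\cos\phi+f_2\sin\phi$,
$$\frac{f'\mathbf Y}{f'\mathbf D}-\alpha_0=\frac{\sigma_\varepsilon x}{\omega+\rho_{\varepsilon\nu}\sigma_\nu x},\qquad x=\frac{f_1'\mathbf S+f_2'\mathbf S\tan\phi}{\|\mathbf T\|}.$$
If $\phi$ is very likely $o(1)$, the risk is thus at most
$$\frac{1+o(1)}{1-\rho_{\varepsilon\nu}^2}\big\{(\mathrm E\phi^2)^{1/2}+n^{-1/2}\big\}^2+o(1/q).\tag{A.7}$$
The term $n^{-1/2}$ is negligible because $sL=o(n)$.

The minimizer in (2.2) makes $\mathbf Y-\hat\alpha\mathbf D$ orthogonal to the leading eigenvector of $\sum_{j\in J_{\hat t}}Z_jZ_j'$. So JS-IV has the form above, with $\phi=\hat\phi$ the angle of that eigenvector.

### A.4. Upper bounds in Theorem 3.1(i) and (ii)

If $\zeta(\bar r)\le0$, there is nothing to prove. Otherwise both bounds follow from (A.6), (A.7) and the next lemma. Write $F=F_{\hat t}$.

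**Lemma A.2.** *In (A.5), let $v$ have at most $s=q^{a+o(1)}$ nonzero entries. Suppose $\|v\|^2\ge(2\bar r-o(1))sL$ and $\zeta(\bar r)>0$.*

*(a) Very likely, $F\ge q^{\zeta(\bar r)-o(1)}$ and $\hat\phi^2\le CL^2/F$.*

*(b) If $s=\lfloor q^a\rfloor$ and $\bar r>1-a$, then $\mathrm E\hat\phi^2\le(1+o(1))/\{\|v\|^2-2(1-a)sL\}+o(1/q)$.*

*Proof.* Very likely $\max_j\|\xi_j\|\le3\sqrt L$. We apply Bernstein's inequality after this truncation, which changes the means below by $o(1)$. Let $\mathcal A=\{j:|v_j|>1\}$ and $H_t=\sum_{j\in J_t\cap\mathcal A}R_j^2$.

*Small coordinates.* If $v_j=0$, then $\mathrm P(j\in J_t)=q^{-t}$ and $\mathrm E[R_j^2;j\in J_t]=(2tL+2)q^{-t}$. Also $\mathrm E[Z_{j1}^2-Z_{j2}^2;j\in J_t]=0$. If $0<|v_j|\le1$, then $\mathrm P(j\in J_t)\le q^{-t+o(1)}$. Since $a<1/2$, we have $sq^{-t+o(1)}=o(\sqrt{N_t})$. Very likely, for all $t$ in the grid,
$$|G_t-H_t|+\Big|\sum_{j\in J_t\setminus\mathcal A}(Z_{j1}^2-Z_{j2}^2)\Big|\le CL^2\sqrt{N_t},\qquad|J_t\setminus\mathcal A|\le CLN_t .\tag{A.8}$$

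*Other coordinates.* Given $R_j$, the angle $\vartheta$ of $Z_j$ has density proportional to $\exp(v_jR_j\cos\vartheta)$. Integration by parts gives $\mathrm E\sin^2\vartheta=\mathrm E\cos\vartheta/(v_jR_j)$, so
$$\mathrm E(Z_{j2}^2\mid R_j)\le R_j/|v_j| .\tag{A.9}$$
On $\mathcal A$ this is at most $1+\|\xi_j\|$. Thus $\sum_{J_t\cap\mathcal A}Z_{j2}^2$ has mean at most $4\sqrt L\,\mathrm E|J_t\cap\mathcal A|+1$. Apply Bernstein's inequality to this sum and to $|J_t\cap\mathcal A|$, and use $H_t\ge2tL|J_t\cap\mathcal A|$. Very likely,
$$\sum_{j\in J_t\cap\mathcal A}Z_{j2}^2\le C\sqrt L\,|J_t\cap\mathcal A|+CL^2\le CL^{-1/4}H_t+CL^2 .\tag{A.10}$$

*Size of $F$.* Fix $r'<\bar r$ with $\zeta(r')>0$. The coordinates with $v_j^2\ge2r'L$ contribute at least $csL$ to $\|v\|^2$. There are two cases.

- Half of this comes from coordinates with $|v_j|\ge6\sqrt L$. These lie in $J_1$ and have $R_j\ge|v_j|/2$. Then (A.8) gives $F_1\ge c'sL$.
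- Otherwise at least $c's$ coordinates have $v_j^2\ge2r'L$. At the grid point $t$ nearest $t(r')$, each is selected with probability at least $q^{h(r')-a-o(1)}$. Very likely $H_t\ge q^{h(r')-o(1)}$. Then (A.2) and (A.8) give $F_t\ge q^{\zeta(r')-o(1)}$.

Letting $r'\uparrow\bar r$ proves the first claim in (a).

*The angle.* Drop the subscript $\hat t$. We have $G\ge F\ge q^c$ and $G^2\ge L^5NF$. Hence (A.8) and (A.10) give $\sum_J(Z_{j1}^2-Z_{j2}^2)\sim H\sim G$. Since $\tan2\hat\phi=2\sum_JZ_{j1}Z_{j2}/\sum_J(Z_{j1}^2-Z_{j2}^2)$, with a positive denominator,
$$|\hat\phi|\le(1+o(1))\Big|\sum_{j\in J}Z_{j1}Z_{j2}\Big|\Big/H .\tag{A.11}$$
Given all the $Z_{j1}$ and $|Z_{j2}|$, the set $J$ is fixed and the signs of the $Z_{j2}$ are independent and fair. By Hoeffding's inequality, the squared sum in (A.11) is very likely at most $8L\sum_JZ_{j1}^2Z_{j2}^2\le C(L^4N+L^2H)$. This proves (a).

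*The constant.* Put $\Delta_j=|R_j-|v_j||\le\|\xi_j\|$. Very likely $\sum_{\mathcal A}(\Delta_j^2+\Delta_j^4)\le Cs$. Choose grid points $t\to1-a$ that exceed $1-a$ by at least one grid step. Then $L^5N_t=o(s)$ and $H_t\ge(\|v\|-C\sqrt s)^2-2tLs$. Therefore
$$F\ge(1-o(1))\{\|v\|^2-2(1-a)sL\}\ge csL .$$

Given all the $R_j$, the terms $Z_{j1}Z_{j2}$ are independent and centered. By (A.8) and (A.9), the sum in (A.11) very likely has conditional second moment
$$V\le CL^3N+\sum_{j\in J\cap\mathcal A}R_j^2\min\{R_j^2,\ R_j/|v_j|\}.$$
A term with $\Delta_j\le L^{-1/8}R_j$ is at most $(1+o(1))R_j^2$. Any other term is at most $\sqrt L\,\Delta_j^4$. So $V\le CL^3N+(1+o(1))H+Cs\sqrt L$, which gives $V/H^2\le(1+o(1))/F$. These bounds on $V/H^2$ and $F$ define an event that depends only on the $R_j$. Squaring (A.11) and taking expectations on that event proves (b). $\square$

### A.5. Upper bound in Theorem 3.2

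Let $U_j\sim N(u_j,1)$ and $V_j\sim N(ku_j,1)$ be independent. For an odd Lipschitz function $\psi$, set
$$\hat k=Q_1/Q_2,\qquad Q_1=\sum_j\psi(U_j)V_j,\qquad Q_2=\sum_j\{U_j\psi(U_j)-\psi'(U_j)\}.\tag{A.12}$$
Stein's identity gives $\mathrm EQ_1=kA$ and $\mathrm EQ_2=A$, where $A=\sum_ju_j\mathrm E\psi(U_j)$.

To preserve linearity, apply Step 1 to $d$ only. The structural error acquires a linear function of $\mathbf x$ with bounded variance, and the reduction in A.3 still applies. Let $\mathbf Y^\perp$ be the residual of $\mathbf Y$ on $\mathbf D$. Use the basis $f_1=\mathbf D/\|\mathbf D\|$, $f_2=\mathbf Y^\perp/\|\mathbf Y^\perp\|$, and put $U_j=\mathbf W_j'f_1$ and $V_j=\mathbf W_j'f_2$. Very likely, $\|u\|^2\ge(2r-o(1))sL$ and $k=\mathbf T'f_2/\mathbf T'f_1$ is bounded. Define
$$\tilde\alpha=\frac{f_1'\mathbf Y+\hat k\|\mathbf Y^\perp\|}{\|\mathbf D\|}=\frac{\mathbf D'\mathbf Y}{\|\mathbf D\|^2}+\frac{\sum_j\psi(U_j)\mathbf W_j'\mathbf Y^\perp}{\|\mathbf D\|\,Q_2}.$$
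This is outcome-linear. With $k$ in place of $\hat k$ it equals $\mathbf T'\mathbf Y/\mathbf T'\mathbf D$, whose risk is $O(1/n)$. Moreover,
$$\mathrm E\min\{1,(\hat k-k)^2\}\le C(\operatorname{Var}Q_1+\operatorname{Var}Q_2)/A^2 .$$

We may assume $\zeta(r)>0$. Fix $r'<r$ with $\zeta(r')>0$, and put $t=t(r')$. Let $\psi$ be soft thresholding at $\lambda=\sqrt{2tL}$, and write $p_j=\mathrm P(|U_j|>\lambda)$. Normal tail bounds give the following.

- If $|u_j|\le2\lambda$, the $j$th terms of $Q_1$ and $Q_2$ have second moments at most $CL^2p_j$.
- If $|u_j|\le1$, then $p_j\le q^{-t+o(1)}$. If $|u_j|>1$, then $u_j\mathrm E\psi(U_j)\ge cp_j/\lambda$.
- If $|u_j|>2\lambda$, the $j$th terms have variances at most $Cu_j^2$, and $u_j\mathrm E\psi(U_j)\ge u_j^2/2$.

Hence both variances are at most $q^{o(1)}(A+N_t)$. The same bounds give $u_j\mathrm E\psi(U_j)\ge u_j^2q^{h(r')-a-o(1)}$ whenever $u_j^2\ge2r'L$. These coordinates contribute at least $csL$ to $\|u\|^2$, and all terms of $A$ are nonnegative. So $A\ge q^{h(r')-o(1)}$. By (A.2) the risk is at most $q^{-\zeta(r')+o(1)}$. Let $r'\uparrow r$. $\square$

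### A.6. Upper bound in Theorem 3.1(iii)

Evaluate $\tau,\pi,\kappa,\mathcal J$ at $\bar r$. Here $\kappa>0$ and $q^c\le\mathcal J\le sq^{-c}$. Take $n_0=\lceil\sqrt{ns\log m}\rceil$, so that the relative error in (A.6) is $o(1/L)$. Then
$$\|v\|^2/s\ge\tau^2\chi-o(1),\qquad\chi=(1-\rho^2)/(1-\rho_{\varepsilon\nu}^2)\in[1,K].\tag{A.13}$$
By (A.7), it suffices to find an angle $\phi$ that is very likely $o(1)$ and has $\mathrm E\phi^2\le(1+o(1))/(\chi\mathcal J)$.

**A supporting line.** Put $\psi(x)=\tau\tanh(\tau x)\pi(x)$, so that $\psi'=\tau^2\pi-\psi^2\in[0,\tau^2\pi]$. Write $\mathrm E_u$ for expectation under $N(u,1)$, and define the even function
$$g(u)=2u\,\mathrm E_u\psi-\tau^2\mathrm E_u\pi^2 .$$
We have $\mathrm E_u\psi=\tau\mathrm E_u[\tanh(\tau|U|)\tanh(u|U|)\pi(U)]$, and $\pi(x)$ increases with $|x|$. Hence $\mathrm E_u\psi\sim\tau\mathrm E_u\pi$ uniformly in $u\ge\tau$. The definition of $\pi$ gives $q\mathrm E_0\pi^2+s\mathrm E_\tau\pi^2=s\mathrm E_\tau\pi$. Therefore
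$$qg(0)+sg(\tau)\sim\mathcal J,\qquad(1-o(1))\mathcal J\le sg(\tau)\le2\mathcal J.\tag{A.14}$$

We claim that, uniformly in $u$,
$$g(u)\ge g(\tau)\big[1+\tfrac\kappa2\{\min(u^2,36L)-\tau^2\}-o(1)\big].\tag{A.15}$$
Let $u\ge0$ and $z=u^2-\tau^2$, and fix a large constant $M$.

- Suppose $|z|\le M$. The ratio $\varphi(x-u)/\varphi(x-\tau)$ is at most $Ce^{C|x|/\tau}$, and it tends to $e^{\kappa z/2}$ as $x/\tau\to1+\kappa$. The integrand of $g(u)$ is $\pi(x)\varphi(x-u)$ times a factor that equals $\tau^2\{2-\pi(x)+o(1)\}$ near that point and is $O(\tau^2)$ everywhere. So (A.1) gives $g(u)/g(\tau)=e^{\kappa z/2}+o(1)\ge1+\kappa z/2-o(1)$.
- Suppose $z<-M$. Then $g(u)\ge-\tau^2\mathrm E_\tau\pi\ge-(1+o(1))g(\tau)$, which suffices for large $M$.
- Suppose $z>M$. Then $g(u)/g(\tau)\ge\mathrm E_u\pi/(3\mathrm E_\tau\pi)$. For $u\le(1+\kappa/2)\tau$, restrict the integral to $x\ge(1+\kappa/2)\tau$ and use (A.1). This gives $\mathrm E_u\pi/\mathrm E_\tau\pi\ge\frac12e^{\kappa z/12}$, which suffices for large $M$. For larger $u$, monotonicity makes the ratio at least $q^c$.

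This proves (A.15).

**The estimator.** If $F\ge L^3\mathcal J$, keep JS-IV. By Lemma A.2(a), this branch contributes $o(1/\mathcal J)$ to the risk. It is very likely taken if the coordinates with $|v_j|\ge6\sqrt L$ contribute at least $5L^3\mathcal J$ to $\|v\|^2$, by the argument for $F_1$ above. For the other branch we may therefore assume
$$\sum_j\min(v_j^2,36L)\ge\|v\|^2-o(s).\tag{A.16}$$

Assign each instrument independently to a pilot set with probability $1/L$. Very likely, the pilot set satisfies the hypotheses of Lemma A.2(a), with about $q/L$ instruments and sparsity about $s/L$. Steps 2 and 3 on this set then give an angle with $|\tilde\phi|\le q^{-c}$.

Condition on the pilot set and its data. Express the other $Z_j$ in the basis rotated by $\tilde\phi$. They have the form $(U_j,V_j)$ of A.5, with $u_j=v_j\cos\tilde\phi$ and $k=-\tan\tilde\phi$. Compute $\hat k$ by (A.12) with the present $\psi$, and use the angle $\phi=\tilde\phi+\arctan\hat k$. Then $|\phi|\le|\hat k-k|$.

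**Its risk.** All sums now run over instruments outside the pilot set. Let $B=\tau^2\sum_j\mathrm E\pi(U_j)^2$, so that $2A-B=\sum_jg(u_j)$.

Fix a set of $s$ indices containing the support of $v$. Indices outside it contribute at least $qg(0)$, since $g(0)<0$. Apply (A.15) to those inside it, and Hoeffding's inequality to the random removal of the pilot set. With (A.13), (A.14) and (A.16), very likely
$$2A-B\ge(1-o(1))\mathcal J\{1+\tfrac\kappa2\tau^2(\chi-1)\}\ge(1-o(1))\chi\mathcal J .$$
In particular, $B\le2A$ and $A\ge q^c$. Next,
$$Q_1-kQ_2=\sum_j\psi(U_j)(V_j-ku_j)-k\sum_j\{(U_j-u_j)\psi(U_j)-\psi'(U_j)\}.$$
Gaussian integration by parts shows that this has mean zero and second moment
$$\sum_j\mathrm E\psi(U_j)^2+k^2\sum_j\mathrm E\{\psi(U_j)^2+\psi'(U_j)^2\}\le(1+o(1))B .$$

The derivative of $x\psi(x)-\psi'(x)$ is at most $CL^{3/2}\pi(x)$ in absolute value. The Gaussian Poincaré inequality thus gives $\operatorname{Var}Q_2\le CL^2B\le2CL^2A$. The centered terms of both $Q_2$ and $Q_1-kQ_2$ are very likely $O(L^2)$. By Bernstein's inequality, very likely $Q_2\sim A$ and $Q_1-kQ_2=o(A)$. So $\phi$ is very likely $o(1)$, and
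$$\mathrm E\phi^2\le(1+o(1))\frac B{A^2}+o(1/q)\le\frac{1+o(1)}{2A-B}+o(1/q)\le\frac{1+o(1)}{\chi\mathcal J}.\qquad\square$$
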